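# Tight Bounds for Guarded Rewritings of Existential Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite set of tuple-generating dependencies (TGDs) may be logically equivalent to a set of linear, guarded or frontier-guarded TGDs over the same signature. We determine how large such a rewriting has to be. Among sets of size $s$ that have one, the worst case is at most $s$ for linear TGDs, $\Theta(s^2)$ for frontier-guarded TGDs, and $2^{\Theta(s\log s)}$ for guarded TGDs. The last bound is attained by six Datalog rules, five of which are already guarded. It requires unbounded arity, since the blow-up is polynomial for every fixed arity. A second example needs superpolynomially many guarded rules, however long they may be. We also show that the published characterization of guarded TGDs by unions of two agreeing models is false. For maximal arity $r\ge2$, it becomes true with $r+1$ models and with no fewer. All results hold over arbitrary structures and over finite structures.

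## 1 Introduction

Tuple-generating dependencies (TGDs), also known as existential rules, serve as constraints in databases and as ontologies in knowledge representation. Reasoning with them is undecidable, which has led to restricted classes such as linear and guarded TGDs [Calì et al., 2012] and frontier-guarded TGDs [Baget et al., 2011]. Each of these three classes is contained in the next. A set of rules outside a class may still be logically equivalent to a set inside it. When the two sets have the same signature, we call the latter a *rewriting*.

Zhang et al. [2020] asked when rewritings exist, and matched each of the three classes with preservation under a kind of union. Console et al. [2021] gave characterizations based on locality, with algorithms that compute linear and guarded rewritings. For these two targets, both works collect all entailed rules up to a bound on quantifiers or variables. Such a collection can be doubly exponential in size. To our knowledge, no superpolynomial lower bound was known.

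In this work we determine how far these constructions can be improved. Let a set of TGDs have size $s$ and maximal arity $r\geq 1$. If it has a linear rewriting, it has one of size at most $s$. If it has a frontier-guarded rewriting, it has one of size at most $s^2$, which is optimal up to a constant factor. The class between these two behaves differently. A guarded rewriting, if there is any, can be chosen of size $s^{O(r)}$, and our main result shows that this is tight when the arity is unbounded: six frontier-guarded Datalog rules of size $O(n)$ have a guarded rewriting, but every such rewriting has at least $n!$ head atoms. A second construction, which uses existential quantifiers, forces $2^{\Omega(\sqrt{n\log n})}$ rules of arbitrary length.

The upper bound needs a correct characterization of guarded TGDs. Theorem 20 of [Zhang et al., 2020] states that a finite set of TGDs has a guarded rewriting iff it is preserved under unions of two models that agree on their overlap. We give a counterexample, and prove that for each $k\ge 2$ unions of $k$ models characterize a different class. The guarded TGDs are reached at $k=r+1$. As an application, we repair the proof that guarded rewritability of frontier-guarded TGDs is in 2ExpTime.

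## 2 Preliminaries

### 2.1 Notations and Conventions

Signatures are finite and consist of relation symbols and constant symbols. A *fact* of a structure $\mathcal A$ is an expression $R(\vec a)$ with $\vec a\in R^{\mathcal A}$. The *union* of structures that interpret the constant symbols alike is formed by uniting their domains and their facts. We write $\vDash$ for entailment and $\vDash_{\rm fin}$ for entailment over finite structures. A statement with square brackets stands for two statements, one with all the bracketed parts and one with none.

A *conjunctive query* (CQ) is an existentially quantified conjunction of relational atoms. We identify a conjunction with its set $D$ of atoms, and write $\mathrm{var}(D)$ for its set of variables.

### 2.2 Existential Rule Languages

A *TGD* is a sentence $\forall\vec x(\phi\to\exists\vec y\,\psi)$, where the *body* $\phi$ and the *head* $\psi$ are nonempty conjunctions of relational atoms and $\vec x$ lists $\mathrm{var}(\phi)$. Universal quantifiers are left implicit. The *frontier* consists of the body variables that occur in the head. A TGD is *full*, or a Datalog rule, if $\vec y$ is empty.

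A TGD is *linear* if its body has one atom. It is *guarded* (resp., *frontier-guarded*) if some body atom, the *guard*, contains all body (resp., frontier) variables. For $k\ge2$, it is *$k$-guarded* if every set of at most $k$ body variables occurs within a single body atom. Guarded TGDs are $k$-guarded for all $k$. If all arities are at most $r$, then every $(r+1)$-guarded TGD is guarded, because no atom contains $r+1$ variables.

The *size* of a CQ or of a set of TGDs is the number of occurrences of relation symbols and terms in its atoms. A *rewriting* of $\Sigma$ [over finite structures] is a finite set of TGDs over the signature of $\Sigma$ that has the same [finite] models as $\Sigma$. The *worst-case size* for a class is the maximum, over all $\Sigma$ of size at most $s$ with a rewriting in that class, of the least size of such a rewriting.

A TGD *fails in $\mathcal A$ at* an assignment $v$ if $v$ satisfies its body but not its quantified head. The following observation underlies all our lower bounds.

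**Lemma 1.** *Let $\mathcal B$ be obtained from $\mathcal A$ by deleting facts or elements, and let $\mathcal B$ satisfy a TGD $\gamma$. If $\gamma$ fails in $\mathcal A$ at $v$, then $v$ maps some body atom of $\gamma$ to a fact that is not in $\mathcal B$.*

*Proof.* Otherwise the head has witnesses in $\mathcal B$, and these are also witnesses in $\mathcal A$. ∎

## 3 Lower Bounds for Guarded Rewritings

### 3.1 The Size of a Rewriting

An unguarded rule can have exponentially many guarded instances, but this alone gives no lower bound. For a guarded rewriting to exist, the rule must follow from guarded consequences of the set. We construct a rule that follows from its own guarded instances, but only when all $n!$ members of a certain family of them are used.

**Theorem 2.** *For every $n\ge3$ there is a set $\Sigma_n$ of six constant-free, full, frontier-guarded TGDs, five of them guarded, with the following properties:*

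1. *$\Sigma_n$ has size $O(n)$ and has a guarded rewriting.*
2. *Every 2-guarded rewriting of $\Sigma_n$ over finite structures has at least $n!$ head atoms. In particular, this holds for every guarded rewriting.*

To present the construction, we need some notation. An *arrangement* of a tuple is a tuple obtained by permuting its positions. A *move* applies one of the two maps

$$f(u_1,\dots,u_n)=(u_2,\dots,u_n,u_1),\qquad g(u_1,\dots,u_n)=(u_1,u_3,\dots,u_n,u_2).$$

Let $L=n(n-1)$.

**Lemma 3.** *Every arrangement of an $n$-tuple is reachable from it in exactly $L-1$ moves.*

*Proof.* The move $g$ swaps the first two entries and then applies $f$. Consider a block of $n$ moves that ends with $f$. Its rotations cancel, and for $i<n$ its $i$-th move swaps positions $i$ and $i+1$ exactly if that move is $g$. A block can therefore perform any pass of bubble sort, and $n-1$ blocks can produce any arrangement. Given an arrangement $p$, produce $f(p)$ in this way and drop the last move. ∎

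We also need a clock. Let $h$ act on $(2n-1)$-tuples by rotating the first $n$ entries and the last $n-1$ entries separately, each by one step. Put

$$c_j(\vec y)=h^j(y_1,\dots,y_n,y_1,\dots,y_{n-1}).$$

As $n$ and $n-1$ are coprime, a tuple $\vec y$ of distinct entries yields distinct tuples $c_0(\vec y),\dots,c_{L-1}(\vec y)$, and $c_L(\vec y)=c_0(\vec y)$.

Let $\vec y,\vec w,\vec u$ be $n$-tuples and $\vec t$ a $(2n-1)$-tuple of variables, all distinct. The set $\Sigma_n$ consists of the rules

$$
\begin{aligned}
A(x,\vec y)\wedge B(\vec y,\vec w)&\to N(\vec y,\vec w), &&(1)\\
B(\vec y,\vec w)&\to W(\vec y,\vec w,\vec y), &&(2)\\
W(\vec y,\vec w,\vec u)&\to B(\vec y,\vec u)\wedge W(\vec y,\vec w,f(\vec u))\wedge W(\vec y,\vec w,g(\vec u)), &&(3)\\
W(\vec y,\vec w,\vec u)\wedge N(\vec y,\vec u)&\to T(\vec y,\vec w,\vec u,c_0(\vec y)), &&(4)\\
T(\vec y,\vec w,f(\vec u),\vec t\,)\wedge T(\vec y,\vec w,g(\vec u),\vec t\,)&\to T(\vec y,\vec w,\vec u,h(\vec t\,)), &&(5)\\
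T(\vec y,\vec w,\vec y,c_{L-1}(\vec y))&\to N(\vec y,\vec w). &&(6)
\end{aligned}
$$

Rule (1) is frontier-guarded and the others are guarded. Rules (2) and (3) generate $B(\vec y,p)$ for all arrangements $p$ of $\vec y$, and rules (4)–(6) check that $N(\vec y,p)$ holds for all of them. Every atom of the check carries $\vec w$, so a successful check for one $\vec w$ cannot be reused for another.

*Proof of Theorem 2.* The size is clearly $O(n)$.

*Claim 1.* $\Sigma_n$ has a guarded rewriting.

Replace (1) by its guarded instances

$$A(x,\vec y)\wedge B(\vec y,p)\to N(\vec y,p),\qquad(7)$$

where $p$ ranges over the arrangements of $\vec y$. We must derive (1) from (2)–(7). Assume $A(x,\vec y)$ and $B(\vec y,\vec w)$. By (2), (3) and Lemma 3, we obtain $W(\vec y,\vec w,p)$ and $B(\vec y,p)$ for every $p$. Then (7) gives $N(\vec y,p)$, and (4) gives $T(\vec y,\vec w,p,c_0(\vec y))$. By (5) and induction on $j$, we obtain $T(\vec y,\vec w,p,c_j(\vec y))$ for all $p$ and $j$. Finally (6) gives $N(\vec y,\vec w)$, which proves the claim.

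For the lower bound, let $\vec a=(1,\dots,n)$ and let $\Pi$ be the set of its arrangements. Let $\mathcal D$ have domain $\{0,\dots,n\}$ and the facts

$$A(0,\vec a),\quad B(\vec a,p),\quad N(\vec a,p),\quad W(\vec a,p,q),\quad T(\vec a,p,q,c_j(\vec a))$$

for all $p,q\in\Pi$ and $0\le j<L$. It is a model of $\Sigma_n$.

For $p\in\Pi$, let $F_p$ consist of $N(\vec a,p)$ and of all facts $T(\vec a,p,q,c_j(\vec a))$, $0\le j<L$, such that $p$ is reachable from $q$ in exactly $j$ moves. The sets $F_p$ are pairwise disjoint. Let $\mathcal D_p$ be $\mathcal D$ without the facts in $F_p$.

*Claim 2.* $\mathcal D_p$ violates (1) and satisfies (2)–(6).

The first part is clear, and rules (2) and (3) are unaffected by the deletion. For the remaining rules, we show that an instance whose head lies in $F_p$ has a body atom in $F_p$.

- For (4), the head can only be $T(\vec a,p,p,c_0(\vec a))$, and then the body contains $N(\vec a,p)$.
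- For (5), let the head be $T(\vec a,p,q,c_j(\vec a))$. If $j>0$, then $p$ is reachable in $j-1$ moves from $f(q)$ or from $g(q)$, so one body atom lies in $F_p$. If $j=0$, the body has clock value $c_{L-1}(\vec a)$, and both its atoms lie in $F_p$ by Lemma 3.
- For (6), the body is $T(\vec a,p,\vec a,c_{L-1}(\vec a))$, which lies in $F_p$ by Lemma 3.

This proves the claim. It follows that removing the element $0$ from $\mathcal D_p$ leaves a model of $\Sigma_n$.

Now let $\Gamma$ be a 2-guarded rewriting of $\Sigma_n$ over finite structures. For each $p$, some $\gamma\in\Gamma$ fails in $\mathcal D_p$.

*Claim 3.* A rule $\gamma\in\Gamma$ with $m$ head atoms fails in at most $m$ of the structures $\mathcal D_p$.

Suppose $\gamma$ fails in some $\mathcal D_p$ at $v$. By Lemma 1, $v(z)=0$ for some body variable $z$. The only fact containing $0$ is $A(0,\vec a)$, so every body atom containing $z$ is an $A$-atom. Since $\gamma$ is 2-guarded, every body variable occurs in an $A$-atom. As $A$ holds of just one tuple, $v$ is the only assignment that satisfies the body of $\gamma$ in $\mathcal D$.

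Since $\mathcal D$ satisfies $\gamma$, we can fix witnesses for the head under $v$. They use at most $m$ facts of $\mathcal D$. The rule $\gamma$ can fail in $\mathcal D_q$ only at $v$, and only if one of these facts belongs to $F_q$. The claim follows because the sets $F_q$ are disjoint.

Summing over $\Gamma$ gives at least $|\Pi|=n!$ head atoms. ∎

**Remark 4.** Disjunction, negation and equality do not remove the blow-up. Suppose $\Sigma_n$ has the same finite models as a set of sentences $\forall\vec x(\alpha\to\exists\vec z\,\vartheta)$ over its signature, where $\alpha$ is a relational atom containing all of $\vec x$ and $\vartheta$ is any quantifier-free formula. Removing $0$ from $\mathcal D_p$ yields an induced substructure that is a model. So such a sentence can fail in $\mathcal D_p$ only if $\alpha$ is an $A$-atom, and the assignment is again unique. Witnesses fixed in $\mathcal D$ work in $\mathcal D_p$ unless some atom of $\vartheta$ is evaluated at a fact in $F_p$. Hence the sentences contain at least $n!$ atoms.

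### 3.2 The Number of Rules

The $n!$ rules in (7) can be merged into one rule with a very long head. It is natural to ask whether few rules always suffice when their length is unrestricted. They do not.

**Theorem 5.** *Let $\theta$ be a permutation of $n$ points of order $L\ge2$. There is a set $\Delta_\theta$ of nine constant-free frontier-guarded TGDs of size $O(n)$ that has a guarded rewriting, such that every guarded rewriting of $\Delta_\theta$ over finite structures has at least $\lfloor L/2\rfloor$ rules.*

The largest order of a permutation of $n$ points is $e^{(1+o(1))\sqrt{n\ln n}}$ [Landau, 1903], so the bound is superpolynomial.

The general idea is to let the two body atoms of an unguarded rule exchange $L-1$ questions and answers in sequence. Each answer is obtained by applying the same unguarded rule to fresh elements, and no guarded rule can supply two critical answers. The proof is given in the appendix.

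## 4 Model-theoretic Characterizations

We now turn to upper bounds. Throughout this section, $\Sigma$ is a finite set of TGDs of size $s$ and maximal arity $r\ge1$, and $C$ is its set of constant symbols. Variables and constant symbols will double as domain elements, with each constant symbol denoting itself. A CQ is *true* in such a structure if it holds when each free variable is assigned to itself.

Two lemmas are shared by all three languages.

**Lemma 6.** *Let $D$ be a finite nonempty set of atoms and $X=\mathrm{var}(D)$. There is a [finite] model $\mathcal M$ of $\Sigma$, with domain including $X\cup C$, in which $D$ is true and the following holds. If a CQ $q$ of size at most $s$ with free variables in $X$ is true in $\mathcal M$, then $\Sigma\vDash_{[\rm fin]}D\to q$.*

*Proof.* Up to renaming, there are finitely many such $q$. For each $q$ such that $D\to q$ is not entailed, choose a [finite] model of $\Sigma$ and an assignment that satisfies $D$ but not $q$. Add to this list a finite structure with domain including $X\cup C$ and all relations full, with the identity assignment. This structure satisfies every TGD.

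The direct product of the listed structures is a model of $\Sigma$, and the product assignment satisfies $D$. It satisfies none of the selected queries, since projections are homomorphisms. The last factor keeps the values of $X\cup C$ distinct, so we may rename them to $X\cup C$. ∎

We call $\mathcal M$ a *test model* for $D$.

**Lemma 7.** *Let $V$ be a set of variables, and let $\mathcal M_1,\dots,\mathcal M_m$ be structures any two of which share only elements of $V\cup C$. Let $q$ be a CQ with free variables in $V$ that is true in their union. Then there are CQs $q_1,\dots,q_m$, possibly empty, such that:*

- *their total size is at most the size of $q$;*
- *each $q_i$ has its free variables in $V\cap\mathrm{dom}(\mathcal M_i)$ and is true in $\mathcal M_i$;*
- *$q_1\wedge\dots\wedge q_m$ entails $q$.*

*Proof.* Fix witnesses for $q$. Replace each quantified variable whose witness lies in $V\cup C$ by that witness. Assign each atom to one $\mathcal M_i$ that contains the corresponding fact. The witness of a remaining quantified variable lies in exactly one $\mathcal M_i$, so all atoms containing that variable are assigned to the same $i$. Let $q_i$ be the conjunction of the atoms assigned to $i$, with the remaining quantified variables bound. ∎

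Empty queries are discarded when rules are formed below.

### 4.1 Frontier-guarded TGDs

**Theorem 8.** *If $\Sigma$ has a frontier-guarded rewriting [over finite structures], then it has one of size at most $s^2$. The worst-case size is $\Theta(s^2)$.*

*Proof.* (Upper bound) Let $\phi\to q$ be a rule of $\Sigma$, and let $\mathcal M$ be a test model for $\phi$. For each atom $\alpha\in\phi$, let $\mathcal M_\alpha$ be a copy of $\mathcal M$ in which all elements outside $\mathrm{var}(\alpha)\cup C$ are replaced by fresh ones. Let $\mathcal U$ be the union of these copies. There is a homomorphism $\mathcal U\to\mathcal M$ that restricts to an isomorphism on each copy.

The structure $\mathcal U$ satisfies every frontier-guarded TGD that $\mathcal M$ satisfies. Indeed, a match of the body in $\mathcal U$ sends the guard into one copy. We project the match to $\mathcal M$, find witnesses there, and pull them back to that copy.

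Hence $\mathcal U$ is a model of $\Sigma$. As $\phi$ is true in $\mathcal U$, so is $q$. Lemma 7 splits $q$ into queries $q_\alpha$ with free variables in $\mathrm{var}(\alpha)$, and each is true in $\mathcal M$. The rules $\phi\to q_\alpha$ are thus entailed by $\Sigma$. They are frontier-guarded and together imply $\phi\to q$. Their total size is at most the square of the size of $\phi\to q$.

(Lower bound) Consider

$$U_1(x_1)\wedge\dots\wedge U_n(x_n)\to P(x_1)\wedge\dots\wedge P(x_n).$$

Splitting its head gives a frontier-guarded rewriting. Let $\mathcal A_j$ have two elements: $*$, which satisfies all predicates, and $a$, which satisfies only $U_j$. Every frontier-guarded rewriting contains a rule $\gamma$ that fails in $\mathcal A_j$.

Emptying any $U_i$ turns $\mathcal A_j$ into a model, so by Lemma 1 the body of $\gamma$ mentions every $U_i$. Some frontier variable must be sent to $a$, since otherwise $*$ witnesses the head. The guard of $\gamma$ is therefore a $U_j$-atom. So we need $n$ different rules with at least $n$ body atoms each. ∎

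### 4.2 Guarded TGDs

Two structures *agree* if they interpret the constant symbols alike, and every fact of either one whose arguments all lie in both domains is a fact of both. We say that $\Sigma$ is *preserved under $k$-fold disjoint unions [in the finite]* if the union of at most $k$ pairwise agreeing [finite] models of $\Sigma$ is always a model of $\Sigma$. For $k=2$ and positive arities, this is the preservation under disjoint unions of Zhang et al. [2020].

**Proposition 9.** *Every $k$-guarded TGD is preserved under $k$-fold disjoint unions [in the finite].*

*Proof.* Let $v$ satisfy the body in the union of pairwise agreeing models $\mathcal A_1,\dots,\mathcal A_m$, where $m\le k$. Suppose that for each $i$ some variable $z_i$ is sent outside $\mathcal A_i$. A body atom containing all the $z_i$ is then sent to a fact of no $\mathcal A_i$, which is impossible. So the range of $v$ lies in one $\mathcal A_i$. By agreement, $v$ satisfies the body in $\mathcal A_i$, where the head has witnesses. ∎

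In particular, guarded TGDs have this property for every $k$. The next example separates consecutive values of $k$.

**Example 10.** Let $k\ge2$ and let $R$ be $k$-ary. Write $\vec x_{-i}$ for $(x_0,\dots,x_k)$ with $x_i$ omitted, and let $\sigma_k$ be

$$R(\vec x_{-0})\wedge\dots\wedge R(\vec x_{-k})\to P(x_0).$$

This TGD is frontier-guarded and $k$-guarded, so it is preserved under $k$-fold disjoint unions.

For $0\le i\le k$, let $\mathcal A_i$ have domain $\{0,\dots,k\}\setminus\{i\}$ and a single $R$-fact, which lists the domain in increasing order. The body has no match in $\mathcal A_i$: its first two atoms would force $x_0=x_1$, and its last atom would force $x_0\ne x_1$. So each $\mathcal A_i$ is a model. Any two of them agree, as they share only $k-1$ elements. Their union violates $\sigma_k$. Hence $\sigma_k$ has no guarded rewriting, even over finite structures.

The rule $\sigma_2$ is a counterexample to Theorem 20 of [Zhang et al., 2020]. The proof given there applies the two-model property to a whole family of pairwise agreeing models. However, the union of two members of such a family need not agree with a third.

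The following theorem gives the correct characterization, with a size bound.

**Theorem 11.** *Let $k\ge2$. Then $\Sigma$ has a $k$-guarded rewriting [over finite structures] iff it is preserved under $k$-fold disjoint unions [in the finite]. In that case it has such a rewriting of size $s^{O(r)}$.*

*Proof.* (Only-if) By Proposition 9.

(If) Fix a rule $\phi\to q$ of $\Sigma$ and let $V=\mathrm{var}(\phi)$. We construct a set $\Gamma$ of $k$-guarded consequences of $\Sigma$ that implies this rule. The union of these sets over all rules is the desired rewriting.

For a set $D$ of atoms and $X\subseteq V$, let $D[X]$ consist of the atoms of $D$ whose variables all lie in $X$. Call $X$ *covered* if $D[X]\neq\emptyset$ and every set of at most $k$ members of $X$ occurs within one atom of $D[X]$. If $X$ is covered, then $\mathrm{var}(D[X])=X$ and every TGD with body $D[X]$ is $k$-guarded. Note that $\mathrm{var}(\alpha)$ is covered for every $\alpha\in D$.

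Start with $D=\phi$ and $\Gamma=\emptyset$. As long as there are a covered set $X$ and an atom $\alpha\notin D$ over $X\cup C$ with $\Sigma\vDash_{[\rm fin]}D[X]\to\alpha$, add this rule to $\Gamma$ and add $\alpha$ to $D$. There are at most $s^{r+1}$ atoms over $V\cup C$, so the process stops within that many steps. From now on $D$ is the final set. By construction, $\Gamma\vDash\phi\to D$.

For each covered $X$, take a test model $\mathcal M_X$ for $D[X]$. We arrange that $\mathrm{dom}(\mathcal M_X)\cap V=X$ and that different test models share only elements of $V\cup C$. Since the process has stopped, the facts of $\mathcal M_X$ over $X\cup C$ are exactly those in $D[X]$.

For a nonempty family $\mathbb F$ of covered sets, put $\mathcal U_{\mathbb F}=\bigcup_{X\in\mathbb F}\mathcal M_X$. Let $\mathcal U$ be the union of all the $\mathcal M_X$. Call $\mathbb F$ *closed* if every atom of $D[\bigcup\mathbb F]$ belongs to $D[X]$ for some $X\in\mathbb F$.

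*Claim 1.* If $\mathbb F$ is closed, then $\mathcal U_{\mathbb F}$ is an induced substructure of $\mathcal U$. Hence any two such structures agree.

Take a fact of $\mathcal U$ whose arguments lie in $\mathcal U_{\mathbb F}$. If some argument is outside $V\cup C$, then it lies in exactly one $\mathcal M_X$. This $X$ is in $\mathbb F$, and the fact belongs to $\mathcal M_X$. Otherwise the fact is an atom of $D[\bigcup\mathbb F]$, and closedness applies. This proves the claim.

For $Y\subseteq V$, let $\mathbb F(Y)$ be the family of covered subsets of $Y$. It is nonempty iff $D[Y]\ne\emptyset$, and in that case it is closed.

*Claim 2.* If $D[Y]\ne\emptyset$, then $\mathcal U_{\mathbb F(Y)}$ is a model of $\Sigma$.

We use induction on $|Y|$. Suppose first that $Y$ is covered. List $\mathbb F(Y)$ as $X_1,\dots,X_m$ with $X_1=Y$. Each family $\{X_j\}$ is closed, and so is each family $\{X_1,\dots,X_j\}$. By Claim 1, we can add the models $\mathcal M_{X_j}$ one at a time, using 2-fold disjoint unions.

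Suppose next that $Y$ is not covered. Then some nonempty $Z\subseteq Y$ with $|Z|\le k$ occurs within no atom of $D[Y]$. No covered subset of $Y$ includes $Z$, so

$$\mathbb F(Y)=\bigcup_{z\in Z}\mathbb F(Y\setminus\{z\}).$$

Omit the empty families on the right. By the induction hypothesis and Claim 1, $\mathcal U_{\mathbb F(Y)}$ is a union of at most $k$ pairwise agreeing [finite] models. This proves the claim.

Taking $Y=V$ shows that $\mathcal U$ is a model of $\Sigma$. As $\phi$ is true in $\mathcal U$, so is $q$. Lemma 7 splits $q$ into queries $q_X$, at most $s$ of them nonempty, with $q_X$ true in $\mathcal M_X$. By Lemma 6, each rule $D[X]\to q_X$ is entailed by $\Sigma$. We add these rules to $\Gamma$, which then implies $\phi\to q$.

In total, $\Gamma$ has at most $s^{r+1}+s$ rules. Each has at most $s^{r+1}$ body atoms and a head of size at most $s$. ∎

**Corollary 12.** *The following hold, both over arbitrary and over finite structures.*

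1. *$\Sigma$ has a guarded rewriting iff it is preserved under $(r+1)$-fold disjoint unions. For no $r\ge2$ can $r+1$ be replaced by $r$.*
2. *The worst-case size of guarded rewritings is $2^{\Theta(s\log s)}$. It is polynomial in $s$ for every fixed maximal arity.*

*Proof.* Apply Theorem 11 with $k=r+1$, and note that $r<s$. The lower bounds are Example 10 and Theorem 2. ∎

### 4.3 Linear TGDs

For linear TGDs no agreement is required, so the saturation step of the last proof disappears.

**Theorem 13.** *If $\Sigma$ has a linear rewriting [over finite structures], then it has one of size at most $s$.*

*Proof.* Linear TGDs are preserved under unions, since a match of the body lies in one member of the union. So $\Sigma$ is preserved under unions [in the finite].

Let $\phi\to q$ be a rule of $\Sigma$ and $V=\mathrm{var}(\phi)$. For each $\alpha\in\phi$, take a test model $\mathcal M_\alpha$ for $\{\alpha\}$ whose domain meets $V$ exactly in $\mathrm{var}(\alpha)$. Make these models disjoint outside $V\cup C$. Their union is a model of $\Sigma$ in which $\phi$, and hence $q$, is true. Lemmas 7 and 6 yield entailed linear rules $\alpha\to q_\alpha$ that together imply $\phi\to q$. Their total size is at most that of $\phi\to q$. ∎

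## 5 Application: Complexity of Rewritability

Zhang et al. [2020] state that guarded rewritability of frontier-guarded TGDs is 2ExpTime-complete. Their algorithm tests preservation under 2-fold disjoint unions, so it wrongly accepts $\sigma_2$. Corollary 12 shows that polynomially many models suffice, and this rescues their approach.

We use the guarded negation fragment (GNFO) of first-order logic. It is closed under Boolean combinations of sentences and expresses frontier-guarded TGDs with linear overhead. It has the finite model property and its satisfiability problem is in 2ExpTime, also in the presence of constants [Bárány et al., 2015].

**Theorem 14.** *Deciding whether a finite set of frontier-guarded TGDs has a guarded rewriting is 2ExpTime-complete. The answer is the same over finite structures.*

*Proof.* (Membership) We may assume $r\ge1$, since otherwise all rules are guarded. Take fresh unary symbols $P_1,\dots,P_{r+1}$, and let $\chi$ state the following:

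- each $P_i$ is nonempty and contains all constants;
- each element lies in some $P_i$, and each fact over the original signature has all its arguments in some $P_i$;
- the relativization of $\Sigma$ to each $P_i$ holds;
- $\Sigma$ does not hold.

The [finite] models of $\chi$ describe exactly the [finite] counterexamples to preservation under $(r+1)$-fold disjoint unions. Relativized frontier-guarded TGDs are frontier-guarded, and the second item needs only negations guarded by an equality or a relational atom. So $\chi$ is a GNFO sentence of polynomial size. Corollary 12 and the finite model property give both the upper bound and the second assertion.

(Hardness) We use a variant of the reduction of Zhang et al. It is 2ExpTime-hard to decide whether a database $D$ and guarded TGDs $\Sigma$ entail an atomic query $\exists\vec z\,\alpha$ [Calì et al., 2013]. With fresh nullary symbols $S,Q$ and fresh unary symbols $U_1,U_2$, add to $\Sigma$ the rules

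$$S\to D,\qquad \alpha\to Q,\qquad S\wedge U_1(x)\wedge U_2(y)\to Q.$$

If the query is entailed, then the last rule is redundant, and the rest is a guarded rewriting. Otherwise take a countermodel, and make $S$ true and $Q$ false. For $i=1,2$, extend it by a new element $a_i$ whose only fact is $U_i(a_i)$. The two resulting models agree, and their union violates the last rule. So no guarded rewriting exists. ∎

## 6 Conclusion and Related Work

Among the linear, guarded and frontier-guarded TGDs, only the guarded ones can force an exponential rewriting, and they do so only at unbounded arity. Our bounds concern logical equivalence over a fixed signature. This restriction matters: one auxiliary symbol for the projection of $A$ makes rule (1) guarded. Translations that preserve only query answers and may add symbols are studied by Gottlob et al. [2014]. The worst-case number of guarded rules remains open between $2^{\Omega(\sqrt{s\log s})}$ and $2^{O(s\log s)}$.

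The closest earlier works are those of Zhang et al. [2020] and Console et al. [2021]. Calautti et al. [2025] extend the latter to disjunctive rules. The characterization of linear TGDs by unions over finite structures is due to ten Cate et al. [2015], and Bárány et al. [2013] obtained frontier-guarded rewritings for TGDs definable in GNFO.

Several of our tools are borrowed. Splitting a head along a union of models follows the works just cited, and our upper bounds come from doing so one rule at a time. The union in Theorem 8 is the isomorphic union of Zhang et al. The product in Lemma 6 goes back to McKinsey [1943]. The notion of a 2-guarded rule is a quantifier-free form of the clique guards of Grädel [1999]. Casanova et al. [1984] used permutations of large order to obtain long derivations from inclusion dependencies. The new ingredient in both superpolynomial lower bounds is an unguarded rule that takes part in deriving itself.

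## References

[Baget et al., 2011] J.-F. Baget, M. Leclère, M.-L. Mugnier, and E. Salvat. On rules with existential variables: Walking the decidability line. *Artificial Intelligence*, 175, 2011.

[Bárány et al., 2013] V. Bárány, M. Benedikt, and B. ten Cate. Rewriting guarded negation queries. In *MFCS*, 2013.

[Bárány et al., 2015] V. Bárány, B. ten Cate, and L. Segoufin. Guarded negation. *Journal of the ACM*, 62(3), 2015.

[Calautti et al., 2025] M. Calautti, M. Console, and A. Pieris. Finite axiomatizability by disjunctive existential rules. arXiv:2508.11946, 2025.

[Calì et al., 2012] A. Calì, G. Gottlob, and T. Lukasiewicz. A general Datalog-based framework for tractable query answering over ontologies. *Journal of Web Semantics*, 14, 2012.

[Calì et al., 2013] A. Calì, G. Gottlob, and M. Kifer. Taming the infinite chase: Query answering under expressive relational constraints. *JAIR*, 48, 2013.

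[Casanova et al., 1984] M. A. Casanova, R. Fagin, and C. H. Papadimitriou. Inclusion dependencies and their interaction with functional dependencies. *JCSS*, 28(1), 1984.

[Console et al., 2021] M. Console, P. G. Kolaitis, and A. Pieris. Model-theoretic characterizations of rule-based ontologies. In *PODS*, 2021.

[Gottlob et al., 2014] G. Gottlob, S. Rudolph, and M. Šimkus. Expressiveness of guarded existential rule languages. In *PODS*, 2014.

[Grädel, 1999] E. Grädel. Decision procedures for guarded logics. In *CADE*, 1999.

[Landau, 1903] E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Archiv der Mathematik und Physik*, (3) 5, 1903.

[McKinsey, 1943] J. C. C. McKinsey. The decision problem for some classes of sentences without quantifiers. *Journal of Symbolic Logic*, 8, 1943.

[ten Cate et al., 2015] B. ten Cate, G. Fontaine, and P. G. Kolaitis. On the data complexity of consistent query answering. *Theory of Computing Systems*, 57(4), 2015.

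[Zhang et al., 2020] H. Zhang, Y. Zhang, and G. Jiang. Model-theoretic characterizations of existential rule languages. In *IJCAI*, 2020. Theorem numbers refer to arXiv:2001.08688.

## A Appendix: Proof of Theorem 5

Let $\theta$ act on $n$-tuples by permuting their positions, and let $\vec y,\vec u,\vec v$ be $n$-tuples of variables, all distinct. The set $\Delta_\theta$ consists of the rules

$$
\begin{aligned}
A(x,\vec y)\wedge K(z,\vec y,\theta\vec y)&\to N(\vec y), &&(8)\\
K(z,\vec y,\vec u)&\to Q(\vec y,\vec u), &&(9)\\
K(z,\vec y,\vec u)\wedge R(\vec y,\vec u)&\to K(z,\vec y,\theta\vec u), &&(10)\\
K(z,\vec y,\vec y)&\to N(\vec y), &&(11)\\
A(x,\vec y)&\to A(x,\theta\vec y), &&(12)\\
A(x,\vec y)&\to\exists x'\,\exists z\,\exists\vec v\,\big(A(x',\vec v)\wedge H(z,\vec y,\vec y,\vec v)\big), &&(13)\\
H(z,\vec y,\vec u,\vec v)&\to H(z,\vec y,\theta\vec u,\theta\vec v), &&(14)\\
H(z,\vec y,\vec u,\vec v)\wedge Q(\vec y,\vec u)&\to K(z,\vec v,\theta\vec v), &&(15)\\
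H(z,\vec y,\vec u,\vec v)\wedge N(\vec v)&\to R(\vec y,\vec u). &&(16)
\end{aligned}
$$

Here $Q$ carries the questions and $R$ the answers. Rule (8) is frontier-guarded, the others are guarded, and the size is $O(n)$.

*Claim 1.* $\Delta_\theta$ has a guarded rewriting.

Replace (8) by the guarded rules

$$A(x,\vec y)\wedge Q(\vec y,\theta^t\vec y)\to R(\vec y,\theta^t\vec y),\qquad 1\le t<L.\qquad(17)$$

These follow from $\Delta_\theta$. Given the body of (17), rules (13), (12) and (14) yield $A(x',\theta^t\vec v)$ and $H(z,\vec y,\theta^t\vec y,\theta^t\vec v)$ for some $x',z,\vec v$. Then (15) gives $K(z,\theta^t\vec v,\theta^{t+1}\vec v)$, rule (8) gives $N(\theta^t\vec v)$, and (16) gives $R(\vec y,\theta^t\vec y)$.

Conversely, assume the body of (8). Repeated use of (9), (17) and (10) yields $K(z,\vec y,\theta^t\vec y)$ for $t=1,\dots,L$. As $\theta^L$ is the identity, (11) gives $N(\vec y)$. This proves the claim.

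Put $m=\lfloor L/2\rfloor$ and $\vec a_j=\theta^j(1,\dots,n)$, with indices taken modulo $L$. For $1\le i\le m$, let $\mathcal E_i$ have domain $\{1,\dots,n,e,o,*\}$ and the following facts:

- all facts whose arguments all equal $*$;
- $A(e,\vec a_j)$ for all $j$;
- $N(\vec a_j)$ for $1\le j<i$;
- $K(o,\vec a_j,\vec a_{j+t})$ and $Q(\vec a_j,\vec a_{j+t})$ for $1\le j<i$ and all $t$, and also for $j=i$ and $1\le t\le i$;
- $R(\vec a_j,\vec a_{j+t})$ for $j\ne i$ and all $t$, and also for $j=i$ and $1\le t<i$;
- $H(o,\vec a_i,\vec a_{i+t},\vec a_t)$ for all $t$;
- $H(*,\vec a_j,\vec a_{j+t},*,\dots,*)$ for $j\ne i$ and all $t$.

*Claim 2.* $\mathcal E_i$ satisfies (9)–(16), and it violates (8) exactly at $\vec y=\vec a_i$.

Matches that use only $*$ cause no violation. Rules (9), (10), (12) and (14) are immediate from the list of facts. For (11), the fact $K(o,\vec a_j,\vec a_j)$ is present only when $1\le j<i$, because $i<L$.

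For (13) at $\vec y=\vec a_i$, take $x'=e$, $z=o$ and $\vec v=\vec a_0$. For the other tuples $\vec a_j$, take all witnesses to be $*$.

For (15) with $z=o$, the body forces $\vec v=\vec a_t$ with $1\le t\le i$, and $K(o,\vec a_t,\vec a_{t+1})$ is present. For (16) with $z=o$, the body forces $\vec v=\vec a_t$ with $1\le t<i$, and $R(\vec a_i,\vec a_{i+t})$ is present. With $z=*$, the heads of (15) and (16) are present by the first and fifth items.

Finally, the body of (8) holds at $\vec a_j$ exactly for $1\le j\le i$, and its head fails there only for $j=i$. This proves the claim.

*Claim 3.* Each of the following operations turns $\mathcal E_i$ into a model of $\Delta_\theta$:

(a) removing the element $e$;

(b) deleting $Q(\vec a_i,\vec a_{2i})$ and all facts $K(o,\vec a_i,\vec a_{i+t})$.

Both operations destroy the violation of (8). After (a), the only $A$-fact is the one on $*$, so (12) and (13) still hold, and no other rule derives a deleted fact.

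For (b), only (9), (10) and (15) can derive a deleted fact. Rules (9) and (10) do so only from a deleted $K$-fact. Rule (15) does so only from $Q(\vec a_i,\vec a_{2i})$. This proves the claim.

Let $\Gamma$ be a guarded rewriting of $\Delta_\theta$ over finite structures, and fix a guard for each of its rules. By Claim 2, some rule of $\Gamma$ fails in each $\mathcal E_i$. It therefore suffices to prove the following.

*Claim 4.* Each $\gamma\in\Gamma$ fails in at most one $\mathcal E_i$.

Suppose $\gamma$ fails in $\mathcal E_i$ at $v$. By Lemma 1 and Claim 3(a), $v$ takes the value $e$. So $v$ maps the guard to some fact $A(e,\vec a_d)$. The guard is thus of the form $A(x,\vec y)$ with distinct variables, and $v$ is injective with range $\{e,1,\dots,n\}$.

In particular, no body atom is mapped to a $K$-fact. By Lemma 1 and Claim 3(b), some body atom is mapped to $Q(\vec a_i,\vec a_{2i})$.

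Since $v$ is injective, every $Q$-atom of the body has the form $Q(\theta^b\vec y,\theta^{b+t}\vec y)$ for unique $b,t\in\mathbb Z_L$. Let $S\subseteq\mathbb Z_L$ be the set of values $b$ that occur. This set depends only on $\gamma$. We have $S+d\subseteq\{1,\dots,i\}$ and $i\in S+d$. Hence $b^*=i-d$ is a member of $S$ that satisfies

$$b^*-S\subseteq\{0,\dots,m-1\}.$$

At most one member of $S$ has this property. Indeed, if $b$ and $b'$ both have it, then $b-b'$ and $b'-b$ both lie in $\{0,\dots,m-1\}$ modulo $L$. As $2(m-1)<L$, this forces $b=b'$.

So $b^*$ is determined by $\gamma$. The body atoms $Q(\theta^{b^*}\vec y,\theta^{b^*+t}\vec y)$ are mapped to $Q(\vec a_i,\vec a_{i+t})$. They therefore satisfy $1\le t\le i$, and $t=i$ occurs. Thus $i$ is the largest such $t$, and it too is determined by $\gamma$.

It follows that $\Gamma$ has at least $m=\lfloor L/2\rfloor$ rules. ∎
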